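# A short proof of continuous dependence for a class of mixed variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixed variational problem in reflexive Banach spaces, driven by a nonlinear operator $A$ and a bifunctional $J$. Matei and Sofonea showed that its solution depends continuously on all the data, strongly in the primal variable and weakly in the Lagrange multiplier. We derive their theorem from a single inequality which compares the perturbed solutions with the unperturbed one. One choice of the test element gives the strong convergence, and the other choices identify the multiplier. The argument works under weaker hypotheses. In particular, it allows infinite-dimensional spaces of multipliers, which the original hypotheses turn out to exclude. We then recover the existence of minimizers for the associated optimization problem and treat an antiplane contact model.

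## 1. Introduction

Friction laws and unilateral conditions in Contact Mechanics are often expressed through Lagrange multipliers. The resulting weak formulations are systems of two inequalities, known as mixed variational problems. Their solvability is studied in [1, 9] and their approximation in [2, 6, 8], for instance. To optimize such a system, one needs to know how its solution reacts to a change of the data.

Sofonea, Matei and Xiao [13] proved a continuous dependence result for strongly monotone Lipschitz operators in Hilbert spaces, and a history-dependent version is given in [12]. Matei and Sofonea [10, Theorem 4] extended the result to reflexive Banach spaces and to problems containing a bifunctional. These papers share one scheme of proof. After obtaining a priori bounds, they show that a subsequence of the primal variables converges strongly to some limit. They pass to the limit in each of the two inequalities, to see that the limit pair is a solution. They identify this pair by a uniqueness theorem, and then repeat the strong convergence argument for the whole sequence.

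The purpose of this paper is to prove [10, Theorem 4] more simply. Everything after the a priori bounds is replaced by one inequality, (11) below, obtained by subtracting two equations. There is no need to show that a limit pair solves the problem or to appeal to uniqueness, and the monotonicity of the perturbed operators serves only for the bounds.

The problem is the following.

**Problem 1.** *Find $(u,\lambda)\in X\times\Lambda$ such that*

$$\langle Au,v-u\rangle+b(v-u,\lambda)+J(u,v-u)\ge\langle f,\pi(v-u)\rangle\quad\text{for all }v\in X,\tag{1}$$

$$b(u,\mu-\lambda)\le0\quad\text{for all }\mu\in\Lambda.\tag{2}$$

Throughout, $X$, $Y$, $Z$ are real reflexive Banach spaces. We write $\|\cdot\|$ for all norms, $\langle\cdot,\cdot\rangle$ for all duality pairings, and $\to$, $\rightharpoonup$ for strong and weak convergence. The data are subject to four assumptions.

**Assumption 1.** The operator $A:X\to X'$ is continuous and bounded on bounded sets. There exist $M>0$ and $q\ge2$ such that $\langle Au-Av,u-v\rangle\ge M\|u-v\|^q$ for all $u,v\in X$.

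**Assumption 2.** The form $b:X\times Y\to\mathbb R$ is bilinear and continuous in each variable. There exists $\alpha>0$ such that

$$\alpha\|\mu\|\le\sup_{\|v\|\le1}b(v,\mu)\quad\text{for all }\mu\in Y.\tag{3}$$

**Assumption 3.** There exist $c\ge0$ and $m\in[0,M)$ such that $J:X\times X\to\mathbb R$ satisfies, for all $u,v\in X$:

$(i_1)$ $J(u,\cdot)$ is positively homogeneous and subadditive, and $J(u,v)+J(u,-v)\le0$;

$(i_2)$ $|J(u,v)|\le c\|v\|$;

$(i_3)$ $J(\cdot,v)$ is upper semicontinuous;

$(i_4)$ $J(u,v-u)+J(v,u-v)\le m\|u-v\|^q$.

**Assumption 4.** The set $\Lambda\subset Y$ is closed, convex, bounded and contains $0$. Moreover, $f\in Z'$, and $\pi:X\to Z$ is linear and continuous.

Apart from elementary functional analysis, the abstract part of the paper uses one outside result, the classical theorem of Browder [3] and Hartman–Stampacchia [7]. It is needed only to know that solutions exist.

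**Theorem 1.** *Let $E$ be a real reflexive Banach space and let $K\subset E$ be closed and convex, with $0\in K$. Let $F:E\to E'$ be monotone and hemicontinuous, with $\langle Fx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, $x\in K$. Then for each $\ell\in E'$ there exists $x\in K$ such that $\langle Fx-\ell,y-x\rangle\ge0$ for all $y\in K$.*

In Section 2 we rewrite (1) as an equation and obtain unique solvability and bounds. Section 3 contains the convergence theorem, the verification that it includes [10, Theorem 4], and the application to optimization. Section 4 deals with a problem for the $r$-Laplace operator.

We close with the origin of the ideas. The uniqueness argument and the bounds in Section 2 are those of [10], reproved here for completeness. The use of convergent convex sets in stability theorems is due to Mosco [11]. Comparing two solutions directly, through an admissible approximation of the exact one, is the method behind the error estimates of Falk [4] and their mixed versions [2, 8]. In particular, our treatment of the form $b$ parallels [6, (3.13)], where the spaces are Hilbert spaces and only the constraint sets vary. What we add is to carry out this comparison with all the data varying and with the test element left free, so that the same inequality also determines the multiplier.

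## 2. Unique solvability and bounds

In this section Assumptions 1–4 are in force. We first absorb $J$ into the operator.

**Proposition 1.** *The formula $\langle Tu,w\rangle=\langle Au,w\rangle+J(u,w)$ defines an operator $T:X\to X'$ such that*

$$\langle Tu-Tv,u-v\rangle\ge(M-m)\|u-v\|^q\quad\text{for all }u,v\in X,\tag{4}$$

$$u_n\to u\ \text{ in }X\quad\Longrightarrow\quad Tu_n\rightharpoonup Tu\ \text{ in }X'.\tag{5}$$

*Inequality (1) is equivalent to*

$$\langle Tu,w\rangle+b(w,\lambda)=\langle f,\pi w\rangle\quad\text{for all }w\in X.\tag{6}$$

*Proof.* By $(i_1)$ and $(i_2)$ of Assumption 3, $0=J(u,0)\le J(u,w)+J(u,-w)\le0$, so $J(u,\cdot)$ is odd. An odd subadditive function is additive. Hence $J(u,\cdot)$ is linear, and it is bounded by $(i_2)$. Now (4) follows from Assumption 1 and $(i_4)$. By $(i_3)$, the function $J(\cdot,w)=-J(\cdot,-w)$ is both upper and lower semicontinuous, which together with the continuity of $A$ gives (5). Finally, $v=u\pm w$ in (1) gives (6), and $w=v-u$ in (6) gives (1). $\square$

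**Theorem 2.** *Problem 1 has a unique solution.*

*Proof.* We apply Theorem 1 with $E=X\times Y$, $K=X\times\Lambda$ and

$$\langle F(u,\lambda),(v,\mu)\rangle=\langle Tu,v\rangle+b(v,\lambda)-b(u,\mu),\qquad\langle\ell,(v,\mu)\rangle=\langle f,\pi v\rangle.$$

The part of $F$ containing $b$ is linear and skew-symmetric, so $F$ is monotone by (4) and hemicontinuous by (5). It is coercive on $K$ because $\Lambda$ is bounded and $\langle Tu,u\rangle\ge(M-m)\|u\|^q-\|T0\|\,\|u\|$. In the inequality provided by Theorem 1, the choice $\mu=\lambda$ gives (1) and the choice $v=u$ gives (2).

If $(u_1,\lambda_1)$ and $(u_2,\lambda_2)$ are solutions, then (6) and (2) yield

$$\langle Tu_1-Tu_2,u_1-u_2\rangle=b(u_1,\lambda_2-\lambda_1)+b(u_2,\lambda_1-\lambda_2)\le0.$$

Thus $u_1=u_2$ by (4). Then $b(\cdot,\lambda_1-\lambda_2)=0$ by (6), and $\lambda_1=\lambda_2$ by (3). $\square$

**Proposition 2.** *Let $k=c+\|\pi\|\,\|f\|$. The solution of Problem 1 satisfies*

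$$\|u\|\le\max\Big\{1,\frac{\|A0\|+k}{M}\Big\},\qquad\|\lambda\|\le\frac{\|Au\|+k}{\alpha}.\tag{7}$$

*Proof.* By (6), $\langle Au,w\rangle+b(w,\lambda)\le k\|w\|$ for all $w\in X$. With (3), this gives the second bound. Now take $w=u$. Since $b(u,\lambda)\ge0$, by (2) with $\mu=0$, we obtain

$$M\|u\|^q\le\langle Au-A0,u\rangle\le(\|A0\|+k)\|u\|.$$

The first bound follows because $q\ge2$. $\square$

## 3. Convergence and optimization

We keep Assumptions 1–4 and denote by $(u,\lambda)$ the solution of Problem 1. For each $n\in\mathbb N$, let $A_n$, $b_n$, $J_n$, $f_n$, $\Lambda_n$ satisfy the same assumptions, with the same $\pi$ and with constants $M_n$, $q_n$, $\alpha_n$, $c_n$, $m_n$. We call these Assumptions $1_n$–$4_n$. If $T_n$ is the operator given by Proposition 1, then Problem 1 with the perturbed data takes the following form.

**Problem 2.** *Find $(u_n,\lambda_n)\in X\times\Lambda_n$ such that*

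$$\langle T_nu_n,w\rangle+b_n(w,\lambda_n)=\langle f_n,\pi w\rangle\quad\text{for all }w\in X,\tag{8}$$

$$b_n(u_n,\mu-\lambda_n)\le0\quad\text{for all }\mu\in\Lambda_n.\tag{9}$$

It has a unique solution by Theorem 2. The two sets of data are related as follows.

**Assumption 5.** $\inf_nM_n>0$, $\ \inf_n\alpha_n>0$ and $\sup_nc_n<\infty$.

**Assumption 6.** $A_n\to A$ uniformly on bounded subsets of $X$.

**Assumption 7.** If $z_n\rightharpoonup z$ in $X$, then $\limsup\,[J_n(z_n,v-z_n)-J(z_n,v-z_n)]\le0$ for all $v\in X$.

**Assumption 8.** If $z_n\rightharpoonup z$ in $X$, $\mu_n\rightharpoonup\mu$ in $Y$, and at least one of these convergences is strong, then $b_n(z_n,\mu_n)\to b(z,\mu)$.

**Assumption 9.** The sets $\Lambda_n$ converge to $\Lambda$ in the sense of Mosco [11]:

$(i_1)$ every point of $\Lambda$ is the strong limit of a sequence $\mu_n\in\Lambda_n$;

$(i_2)$ if $\mu_n\in\Lambda_n$ and $\mu_n\rightharpoonup\mu$ along a subsequence, then $\mu\in\Lambda$.

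**Assumption 10.** $f_n\rightharpoonup f$ in $Z'$, and $\pi$ maps weakly convergent sequences to strongly convergent ones.

These assumptions pass to subsequences. For Assumptions 7 and 8, this is seen by putting $z_n=z$ and $\mu_n=\mu$ at the omitted indices.

The main result is the following.

**Theorem 3.** *Under Assumptions 1–10 and $1_n$–$4_n$,*

$$u_n\to u\quad\text{in }X,\qquad\lambda_n\rightharpoonup\lambda\quad\text{in }Y.\tag{10}$$

*Proof.* There are three steps.

**Step 1.** *Extraction of a subsequence.*

The sequences $\{c_n\}$, $\{f_n\}$, $\{A_n0\}$, $\{1/M_n\}$ and $\{1/\alpha_n\}$ are bounded. The first estimate in (7), applied to Problem 2, shows that $\{u_n\}$ is bounded. Then $\{A_nu_n\}$ is bounded by Assumptions 1 and 6, and the second estimate shows that $\{\lambda_n\}$ is bounded.

It suffices to prove that every subsequence has a further subsequence along which (10) holds. By reflexivity, we may therefore assume that $u_n\rightharpoonup\widetilde u$ and $\lambda_n\rightharpoonup\widetilde\lambda$. By Assumption 9, $\widetilde\lambda\in\Lambda$, and there exist $\xi_n\in\Lambda_n$ with $\xi_n\to\lambda$.

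**Step 2.** *The comparison inequality*

$$\limsup\,\langle Tu_n-Tu,\,u_n-v\rangle\le b(v,\widetilde\lambda-\lambda)\quad\text{for all }v\in X.\tag{11}$$

Fix $v\in X$. We test (6) and (8) with $w_n=v-u_n$ and subtract:

$$\langle Tu_n-Tu,u_n-v\rangle=\langle T_nu_n-Tu_n,w_n\rangle+\langle f-f_n,\pi w_n\rangle+\big[b_n(w_n,\lambda_n)-b(w_n,\lambda)\big].$$

The first term on the right has upper limit at most $0$, by Assumptions 6 and 7. The second tends to $0$, by Assumption 10. For the third, (9) gives $b_n(u_n,\xi_n)\le b_n(u_n,\lambda_n)$, so

$$b_n(w_n,\lambda_n)-b(w_n,\lambda)\le\big[b_n(v,\lambda_n)-b(v,\lambda)\big]+\big[b(u_n,\lambda)-b_n(u_n,\xi_n)\big].$$

By Assumptions 2 and 8, the first bracket tends to $b(v,\widetilde\lambda-\lambda)$ and the second to $b(\widetilde u,\lambda)-b(\widetilde u,\lambda)=0$. This proves (11).

**Step 3.** *The two convergences.*

Take $v=u$ in (11). Since $\widetilde\lambda\in\Lambda$, inequalities (4) and (2) give

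$$(M-m)\limsup\|u_n-u\|^q\le b(u,\widetilde\lambda-\lambda)\le0.$$

Hence $u_n\to u$. By (5), the left side of (11) is then $0$ for every $v$. So the linear functional $b(\cdot,\widetilde\lambda-\lambda)$ is nonnegative on $X$, and therefore vanishes. By (3), $\widetilde\lambda=\lambda$. $\square$

Theorem 3 contains [10, Theorem 4]. The conclusions are the same, and each of our assumptions follows from those made there, as the table shows. The first four rows apply to the perturbed data as well.

| Assumption here | Assumptions of [10] which imply it |
|---|---|
| 1 | 1 $(i_2)$ and 9 (monotonicity); 2 and 13 (continuity, Lipschitz on bounded sets) |
| 2 | 4 |
| 3 | 5, 10, 11, 12 |
| 4 | 6, 7, 8 |
| 5 | 16 (that is, $M_n-m_n\ge M_0>0$), 18, 20 |
| 6 | 14 |
| 7 | the last inequality in 15 |
| 8 | 19 |
| 9 | 21 |
| 10 | 22, 23 |

Two rows require a short argument. Assumption 14 of [10] states that $\|A_nv-Av\|\le F_n(\|v\|+\delta_n)$, with $F_n\to0$ and $\{\delta_n\}$ bounded, which gives Assumption 6. Assumption 19 of [10] states that $\limsup b_n(w-z_n,\mu_n)\le b(w-z,\mu)$ for all $w\in X$, whenever $z_n\rightharpoonup z$ and $\mu_n\rightharpoonup\mu$. Applied with $w=0$ to $z_n$ and to $-z_n$, it yields

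$$z_n\rightharpoonup z,\quad\mu_n\rightharpoonup\mu\quad\Longrightarrow\quad b_n(z_n,\mu_n)\to b(z,\mu),\tag{12}$$

which gives Assumption 8.

**Remark 1.** The description of Mosco convergence in [10] does not mention subsequences, but the proof there applies it to subsequences. This standard meaning is necessary. Take $X=Y=Z=\mathbb R$, $Av=\pi v=v$, $J=0$, $b(v,\mu)=v\mu$, $f=1$ and $\Lambda=\{0\}$. Perturb only the set, with $\Lambda_n=\{0\}$ for odd $n$ and $\Lambda_n=[0,1]$ for even $n$. Every convergent sequence $\mu_n\in\Lambda_n$ has its limit in $\Lambda$, yet $u_n$ alternates between $1$ and $0$.

**Remark 2.** Condition (12), together with $\alpha_0=\inf_n\alpha_n>0$, forces $\dim Y<\infty$. Indeed, an infinite-dimensional reflexive space contains unit vectors $\mu_n\rightharpoonup0$. By the inf-sup condition there exist $z_n$ with $\|z_n\|\le1$ and $b_n(z_n,\mu_n)\ge\alpha_0/2$. Along a subsequence on which $z_n$ converges weakly, this contradicts (12). Under the hypotheses of [10], therefore, the multipliers even converge strongly.

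Assumption 8 imposes no such restriction on $Y$. It holds whenever $b_n=b$, since $b$ is a bounded form by the uniform boundedness principle.

We turn to optimization. Let $U$ be a nonempty weakly closed subset of a reflexive Banach space $W$. For each $p\in U$, let $A_p$, $b_p$, $J_p$, $f_p$, $\Lambda_p$ satisfy Assumptions 1–4 with a fixed $\pi$, and let $(u_p,\lambda_p)$ be the corresponding solution. A cost $\mathcal L:X\times Y\times U\to\mathbb R$ is given.

**Problem 3.** *Find $p^*\in U$ which minimizes $p\mapsto\mathcal L(u_p,\lambda_p,p)$ on $U$.*

**Assumption 11.** Whenever $p_n\rightharpoonup p$ with $p_n\in U$, the data associated with $p_n$ and $p$ satisfy Assumptions 5–10.

**Assumption 12.** If $v_n\to v$ in $X$, $\mu_n\rightharpoonup\mu$ in $Y$ and $p_n\rightharpoonup p$ with $p_n\in U$, then $\mathcal L(v,\mu,p)\le\liminf\mathcal L(v_n,\mu_n,p_n)$.

**Assumption 13.** Either $U$ is bounded, or $\mathcal L(v,\mu,p)\ge\psi(p)$ for all $v,\mu,p$, where $\psi:U\to\mathbb R$ satisfies $\psi(p)\to\infty$ as $\|p\|\to\infty$.

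As in [10], the direct method now applies. The next statement contains [10, Theorem 5].

**Theorem 4.** *Under Assumptions 11–13, Problem 3 has a solution.*

*Proof.* A minimizing sequence $\{p_n\}$ is bounded by Assumption 13, so we may assume that $p_n\rightharpoonup p^*\in U$. Theorem 3 gives $u_{p_n}\to u_{p^*}$ and $\lambda_{p_n}\rightharpoonup\lambda_{p^*}$. By Assumption 12, $p^*$ is a minimizer. $\square$

## 4. An example

To illustrate Theorem 3 beyond the setting of Remark 2, we return to the antiplane frictional contact model of [10, Section 4]. Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain with outward unit normal $\nu$. Its boundary is divided into measurable parts $\Gamma_1,\dots,\Gamma_4$ of positive measure. Fix $r\in[2,\infty)$, with conjugate exponent $r'$, a constant $\mu^*>0$, and a bounded nondecreasing Lipschitz function $j:\mathbb R\to\mathbb R$. The variable data are the traction $f\in L^{r'}(\Gamma_2)$ and the friction bounds $\vartheta,g\ge0$.

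**Problem 4.** *Find $u$ such that, with $\sigma=\mu^*|\nabla u|^{r-2}\nabla u$,*

$$\operatorname{div}\sigma=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_1,\qquad\sigma\cdot\nu=f\ \text{ on }\Gamma_2,$$

$$|\sigma\cdot\nu|\le\vartheta\ \text{ and }\ (\sigma\cdot\nu)\,u=-\vartheta|u|\ \text{ on }\Gamma_3,\qquad-\sigma\cdot\nu=g\,j(u)\ \text{ on }\Gamma_4.$$

Let $\gamma$ be the trace operator and let $X=\{v\in W^{1,r}(\Omega):\gamma v=0\text{ on }\Gamma_1\}$, with the norm $\|\nabla v\|_{L^r}$. Put $Z=L^r(\Gamma_2)$, $\pi v=\gamma v|_{\Gamma_2}$, and

$$\langle Au,v\rangle=\mu^*\int_\Omega|\nabla u|^{r-2}\nabla u\cdot\nabla v\,dx,\qquad J(u,v)=g\int_{\Gamma_4}j(\gamma u)\,\gamma v\,d\Gamma.$$

In [10] the multipliers are taken in $L^{r'}(\Gamma_3)$. With that choice, the compactness of the trace gives (12) for $b_n=b$, so the inf-sup condition fails by Remark 2. We use the norm of $X'$ instead, and set

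$$Y=\{\mu\in X':\langle\mu,v\rangle=0\text{ whenever }\gamma v=0\text{ on }\Gamma_3\},\qquad b(v,\mu)=\langle\mu,v\rangle,$$

$$\Lambda=\Lambda(\vartheta)=\Big\{\mu\in Y:\ b(v,\mu)\le\vartheta\int_{\Gamma_3}|\gamma v|\,d\Gamma\ \text{ for all }v\in X\Big\}.$$

By a weak solution of Problem 4 we mean a solution of Problem 1 with these data.

**Theorem 5.** *Problem 4 has a unique weak solution $(u,\lambda)$. If $f_n\rightharpoonup f$ in $L^{r'}(\Gamma_2)$, $\vartheta_n\to\vartheta$ and $g_n\to g$, with $\vartheta_n,g_n\ge0$, then the corresponding weak solutions satisfy $u_n\to u$ in $X$ and $\lambda_n\rightharpoonup\lambda$ in $Y$.*

*Proof.* Assumption 1 with $q=r$ is a standard property of the $r$-Laplace operator; see [5]. The space $Y$ is closed in $X'$, hence reflexive, and Assumption 2 holds with $\alpha=1$. The properties of $j$ and the continuity of the trace give Assumption 3 with $m=0$ and $c=Cg$, where $C$ does not depend on $g$. The continuity of the trace also gives Assumption 4. Thus Theorem 2 applies.

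For the convergence, we have $A_n=A$, $b_n=b$ and $|J_n(z,w)-J(z,w)|\le C|g_n-g|\,\|w\|$, so Assumptions 5–8 hold. Since $\Lambda(\vartheta)=\vartheta\Lambda(1)$, every point of $\Lambda(\vartheta)$ has the form $\vartheta\zeta$ with $\zeta\in\Lambda(1)$, and is the limit of $\vartheta_n\zeta\in\Lambda(\vartheta_n)$. This is $(i_1)$ of Assumption 9, and $(i_2)$ follows by passing to the limit in the inequality defining $\Lambda(\vartheta_n)$. Assumption 10 holds because the trace is compact. Theorem 3 now gives the result. $\square$
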